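# On the limits of loss-based learning from independent observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bissiri and Walker characterized, within a class of losses for Bernoulli data, those whose posterior is consistent under every prior having the true parameter in its support. They suggested an extension to nonparametric models, and we find how far it can go. The model consists of all densities bounded away from zero in an algebra of bounded functions, and support refers to the uniform norm. The loss is additive and depends on neither the prior nor the sample size. We prove that some loss gives almost sure consistency in a given norm, for all priors, if and only if that norm grows at most linearly with the Kullback–Leibler divergence from a suitable reference measure. For smooth densities on the $d$-dimensional torus, no loss works in $L^r$ for any $r>1$, and the exact thresholds are $L\log L$ in the Zygmund scale and $H^{-d/2}$ in the Sobolev scale. An explicit logarithmic loss attains the bound, whereas powers of the likelihood stop at $L^1$.

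**Keywords:** Consistency; Gibbs posterior; Kullback–Leibler divergence; Loss function.

## 1. Introduction

This paper determines the norms in which a density can be learned, whatever the prior, by updating beliefs with a loss function. Given a prior $\pi$ on a set of densities, observations $X_1,\dots,X_n$ and a loss $l$, the updated belief is

$$
\pi^{(n)}(B)=\frac{\int_B \exp\{-\sum_{i=1}^n l(p,X_i)\}\,\pi(\mathrm dp)}{\int \exp\{-\sum_{i=1}^n l(p,X_i)\}\,\pi(\mathrm dp)}. \tag{1}
$$

Bissiri and Walker (2010) obtained this rule by minimizing the cumulative expected loss plus the divergence from the prior. Bissiri, Holmes and Walker (2016) developed it into a general method. Because the loss is additive, each posterior serves as the prior for the next observation. Bayes' theorem is the case $l(p,x)=-\ln p(x)$.

Proposition 1 of Bissiri and Walker (2010) concerns Bernoulli data and losses $f(p(x))$ with $f$ continuously differentiable. It says that (1) is consistent for every prior having the truth in its support exactly when the truth uniquely minimizes the expected loss. That paper ends by suggesting that its ideas carry over to nonparametric models. There consistency depends on the norm, which raises a question with no Bernoulli counterpart: if the loss can be chosen freely, how strong can the norm be?

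Under a Kullback–Leibler support condition, the Bayesian posterior is weakly consistent (Schwartz, 1965), but it can fail in total variation (Barron, Schervish and Wasserman, 1999). A power of the likelihood less than one restores consistency in total variation; see Walker and Hjort (2001) and Bhattacharya, Pati and Yang (2019). Giné and Nickl (2011) reach the $L^r$ norms under approximation conditions on the prior. Syring and Martin (2023) and Mildner (2026) give sufficient conditions for general losses. Baraud and Birgé (2020) and Baraud (2024) replace Kullback–Leibler support by metric support, using rules that are not of the form (1). We know of no earlier result that takes (1) to a norm stronger than total variation for all priors, or that bounds the norms attainable by all losses.

We do both, for the models of bounded densities described in Section 2, and the two bounds meet. Proposition 1 shows that a suitable loss exists if and only if the norm is dominated by a relative entropy. Its negative half assumes only that the loss is measurable in the observation. In particular, no loss learns smooth densities in $L^2$ under every prior. This includes the quadratic loss $\int p^2-2p(x)$, whose excess risk is the squared $L^2$ distance. The positive half uses a logarithmic loss whose learning rate depends on the candidate density. The Appendix contains the proofs.

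## 2. Preliminaries

Let $\mu$ be a probability measure on a space $\mathcal X$ with a countably generated $\sigma$-field. Let $V$ be a subalgebra of $L^\infty(\mu)$ containing the constants, and let $\|\cdot\|$ be any norm on $V$. The model is

$$
\mathcal F=\Big\{p\in V:\ \int p\,\mathrm d\mu=1,\ \operatorname{ess\,inf}p>0\Big\}.
$$

For instance, $V$ may consist of the smooth, the continuous or all the bounded functions on a torus. For $\mathcal X=\{0,1\}$ and $V=\mathbb R^2$, we recover the Bernoulli model with parameter in $(0,1)$. We write $P$ for the measure with density $p$, so the element $1$ of $\mathcal F$ corresponds to $\mu$. The observations are i.i.d. with law $P_0$.

A *loss* is a real function $l(p,x)$, measurable in $x$, that depends on neither $n$ nor the prior. Priors are Borel measures for the total variation distance. When a prior is not discrete, the loss must be jointly measurable, and we use a jointly measurable version of the densities.

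The posterior (1) is *proper* if its denominator is almost surely finite for every $n$. Since the laws in the model are equivalent, this does not depend on $p_0\in\mathcal F$. The support condition is

$$
\pi\{p:\|p-p_0\|_\infty<\varepsilon\}>0\quad\text{for every }\varepsilon>0. \tag{2}
$$

The posterior is *consistent* at $p_0$ if, for every $\varepsilon>0$, the set below is measurable and

$$
\pi^{(n)}\{p:\|p-p_0\|<\varepsilon\}\longrightarrow1\qquad P_0\text{-a.s.} \tag{3}
$$

Write $D(P,\nu)=\int\ln(\mathrm dP/\mathrm d\nu)\,\mathrm dP$ for the Kullback–Leibler divergence. For every $P$-integrable $g$, Jensen's inequality gives

$$
\int g\,\mathrm dP\le D(P,\nu)+\ln\int e^g\,\mathrm d\nu. \tag{4}
$$

We use $\wedge$ and $\vee$ for minimum and maximum, and put $a^+=a\vee0$.

## 3. Theory

We first identify the attainable norms and then give the losses that attain them.

### 3.1. Consistency

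**Proposition 1.** *For the model $\mathcal F$ and any norm on $V$, these three statements are equivalent.*

*(i) There is a jointly measurable loss under which every prior has a proper posterior, consistent at every $p_0\in\mathcal F$ satisfying (2).*

*(ii) There is a loss under which (3) holds for every $p_0\in\mathcal F$ and every discrete prior that satisfies (2) and has a proper posterior.*

*(iii) There are a constant $C$ and a probability measure $\nu$, equivalent to $\mu$ and with $D(\mu,\nu)<\infty$, such that*

$$
\|p\|\le C\{1+D(P,\nu)\}\qquad\text{for all }p\in\mathcal F. \tag{5}
$$

So if (iii) fails, every loss is defeated by a discrete prior whose posterior exists at every stage. By the Hewitt–Savage law, convergence then fails with probability one.

In the priors we construct, $p_0$ is an atom or a limit of atoms along a line segment. Replacing the uniform norm in (2) by another norm therefore cannot help. Enlarging the model cannot help either, since these priors remain available.

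The entropy arises from two opposing requirements. To discard densities far from $p_0$, the loss must reward a distant density, on data drawn from that density, in proportion to its distance. But the prior may hold many such densities, and some will collect a large reward by chance. We show that avoiding this forces exponential tails on the rewards, after a normalization and the subtraction of one integrable function. Inequality (4) then gives (5).

For the usual norms the condition is easy to check. Below, $L(\log L)^\alpha$ is the Orlicz space with Young function $t\ln^\alpha(e+t)$. The squared norm of $H^s$ is $\sum_{k\in\mathbb Z^d}(1+|k|^2)^s|\hat h(k)|^2$.

**Proposition 2.** *Let $\mu$ be Lebesgue measure on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. Suppose that $V\supset C^\infty(\mathbb T^d)$ and that $V$ and its norm are translation invariant. Then the statements of Proposition 1 hold if and only if, for some $C$,*

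$$
\|p\|\le C\Big(1+\int p\ln p\,\mathrm d\mu\Big)\qquad\text{for all }p\in\mathcal F. \tag{6}
$$

*In particular, they hold*

- *for the $L^r$ norm, $1\le r\le\infty$, exactly when $r=1$;*
- *for the $L(\log L)^\alpha$ norm, $\alpha>0$, exactly when $\alpha\le1$;*
- *for the $H^s$ norm, provided $V\subset H^s$, exactly when $s\le-d/2$.*

Under a boundedness assumption on the loss, the failure also occurs in probability.

**Proposition 3.** *Let $\mu$ be Lebesgue measure on $[0,1)$, and let $V$ consist of the step functions with rational break points. Suppose that $\|h\|$ depends only on the law of $h$ under $\mu$ and that (6) fails. Let $l$ be bounded on $\{p\in\mathcal F:1/K\le p\le K\}\times\mathcal X$ for every $K$. Then there are $p_0\in\mathcal F$ and a discrete prior, satisfying (2) and having a proper posterior, for which (3) fails even in probability.*

### 3.2. The choice of the loss function

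Fix a probability measure $\nu$ and let $\mathcal E_\nu=\{P:D(P,\nu)<\infty\}$. The densities $u_P=\mathrm dP/\mathrm d\nu$ may now be unbounded and may vanish. Put

$$
g_P(x)=\ln\{1+u_P(x)\}+\int\ln(1+u_P)\,\mathrm d\nu,\qquad
S(P)=\int(1+u_P)\ln(1+u_P)\,\mathrm d\nu.
$$

Then $S(P)=\int g_P\,\mathrm dP$, and $S(P)\ge2\ln2>1$ by Jensen's inequality. Define

$$
l_\nu(P,x)=\ln S(P)-\Big(1-\frac1{S(P)}\Big)g_P(x). \tag{7}
$$

Up to a term free of $x$, this is the logarithmic loss of $(P+\nu)/2$ multiplied by the learning rate $1-1/S(P)$. Stabilizing a log-likelihood by averaging with a fixed density is a familiar device; see Birgé and Massart (1993). It is the varying learning rate that takes (7) beyond total variation. Let

$$
d_\nu(P,Q)=\int|u_P-u_Q|\,\mathrm d\nu+|D(P,\nu)-D(Q,\nu)|.
$$

**Proposition 4.** *Let $P_0\in\mathcal E_\nu$ and let $\pi$ be a prior on $\mathcal E_\nu$. The posterior under (7) is proper. If $\pi$ gives positive mass to every $d_\nu$-ball about $P_0$, then for every $\varepsilon>0$*

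$$
\limsup_{n\to\infty}\frac1n\ln\pi^{(n)}\{P:d_\nu(P,P_0)\ge\varepsilon\}<0\qquad P_0\text{-a.s.}
$$

The proof of Proposition 1 shows that the single loss $l_\nu$ serves for all norms satisfying (iii) with that $\nu$. Losses of the form used for Bernoulli data cannot do as well.

**Proposition 5.** *Let $\mu$ be Lebesgue measure on $\mathbb T^d$ and let $V\supset C^\infty(\mathbb T^d)$. Suppose that $l(p,x)=f(p(x))$, with $f\in C^1(0,\infty)$, has the property in Proposition 1(ii). Then $f(t)=-M\ln t+c$ with $M>0$. Moreover, there is a constant $C$ such that $\|h\|\le C\int|h|\,\mathrm d\mu$ for all $h\in V$.*

The form of $f$ comes from the classical argument of Bernardo (1979). The second assertion shows that, among norms, the total variation result of Walker and Hjort (2001) is the best possible for such losses.

If total variation is all that is wanted, the entropy assumption in Proposition 4 can be dropped. We use the Bregman score generated by $-\frac14\ln(1+t)$; see Gneiting and Raftery (2007) for this class of scores.

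**Proposition 6.** *On the set of all probability measures $P\ll\nu$, consider the bounded loss*

$$
l(P,x)=\frac14\left[\frac1{1+u_P(x)}+\int\Big\{\ln(1+u_P)+\frac1{1+u_P}\Big\}\mathrm d\nu\right].
$$

*For every prior and every $P_0$ in its total variation support, the posterior mass outside any total variation ball about $P_0$ tends to zero exponentially fast, $P_0$-a.s.*

## 4. Discussion

Bissiri and Walker (2010) sought to recover the logarithm from asymptotic requirements. With Bernoulli data, consistency allows many losses, so they turned to the posterior variance. In the models studied here, the logarithm appears through consistency alone: relative entropy marks the limit of what (1) can learn in norm under every prior.

The limit comes from using one additive loss for all sample sizes. Suppose $\hat p_n$ is a strongly consistent estimator in the norm, as a suitable kernel estimator is in the uniform norm for continuous densities on the torus. Then $\|p-\hat p_n\|-\|p-p_0\|\to0$ uniformly in $p$. The probability measure proportional to $e^{-n\|p-\hat p_n\|}\pi(\mathrm dp)$ is therefore consistent throughout the support of $\pi$ in that norm. This rule is not of the form (1).

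We have not characterized consistency in probability beyond the setting of Proposition 3, nor treated learning rates that change with $n$.

## Appendix

In the first three lemmas, $l$ is a loss with the property in Proposition 1(ii). Put $l_q(x)=l(q,x)-l(1,x)$; this subtraction does not change (1). The symbols $\Pr$ and $\mathbb E$ refer to i.i.d. observations with law $\mu$. Let

$$
A=\{q\in\mathcal F:\|q-1\|\ge1\}.
$$

We assume that $A$ is not empty, since otherwise the norm is bounded on $\mathcal F$ and (iii) holds with $\nu=\mu$.

**Lemma 7.** *(a) For distinct $p,q\in\mathcal F$, the function $l_q-l_p$ is integrable and $\int(l_q-l_p)\,\mathrm dP>0$.*

*(b) The number $\beta=\inf_{q\in A}\int l_q\,\mathrm d\mu$ is positive.*

*Proof.* (a) Take the prior with equal masses at $p$ and $q$. By consistency, the random walk with steps $Y=(l_q-l_p)(X)$ tends to $+\infty$ under $P$ and to $-\infty$ under $Q$. In particular, $Y$ takes both signs with positive probability.

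We use the following result of Erickson (1973). If such a step $Y$ is not integrable, the walk tends to $+\infty$ almost surely under $P$ if and only if

$$
\int_{\{Y<0\}}\frac{|Y|}{\int_0^{|Y|}P(Y>t)\,\mathrm dt}\,\mathrm dP<\infty.
$$

Since $p/q$ and $q/p$ are bounded, this condition holds for $P$ exactly when it holds for $Q$. The two limits differ, so $Y$ must be integrable. An integrable random walk that tends to $+\infty$ has positive mean.

(b) Suppose $\beta=0$. Fix $p_1\in A$ and put $p_k=1+(p_1-1)/k$. By (a), we can choose $q_k\in A$ with $\int l_{q_k}\mathrm d\mu<\min_{i\le k}\int l_{p_i}\mathrm d\mu$. Write $L_n(q)=\exp\{-\sum_{i\le n}l_q(X_i)\}$.

We choose $a_k\in(0,2^{-k})$ and increasing integers $n_k$ recursively. First take $a_k$ so small that, with probability at least $1-2^{-k}$,

$$
\begin{aligned}
a_k\{L_n(p_k)+L_n(q_k)\}&\le2^{-k}&&\text{for all }n\le k,\\
a_kL_{n_j}(p_k)&\le2^{-k}a_jL_{n_j}(q_j)&&\text{for all }j<k.
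\end{aligned}
$$

Then, by the law of large numbers, take $n_k$ so large that, with probability at least $1-2^{-k}$,

$$
\sum_{i\le k}a_iL_{n_k}(p_i)\le2^{-k}a_kL_{n_k}(q_k).
$$

Give weight $a_k$ to each of $p_k$ and $q_k$, and normalize. This prior satisfies (2) at $p_0=1$. By the Borel–Cantelli lemma, almost surely all three inequalities hold for all large $k$. The first makes the posterior proper. The other two give

$$
\sum_ka_kL_{n_j}(p_k)\le2^{1-j}a_jL_{n_j}(q_j)
$$

for all large $j$. Hence $\pi^{(n_j)}(A)\to1$ almost surely, contrary to (3). ∎

For $q\in\mathcal F$ with $R=\|q-1\|>1$, put $q^*=1+(q-1)/R$, which belongs to $A$. Part (a) gives $\int l_{q^*}\,q^*\,\mathrm d\mu<0$, that is,

$$
-\int l_{q^*}\,\mathrm dQ>(R-1)\int l_{q^*}\,\mathrm d\mu. \tag{8}
$$

We next scale the losses to a common mean. For $q\in A$, let $t_q=\beta^{-1}\int l_q\,\mathrm d\mu\ge1$ and $Y_q=l_q/t_q$, so that $\int Y_q\,\mathrm d\mu=\beta$. Put

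$$
G_n(q)=-\sum_{i=1}^nY_q(X_i),\qquad\Gamma_k(q)=\max_{0\le n\le k}G_n(q)\ge0.
$$

For a finite list $\sigma$ of pairs $(q,v)\in A\times\mathbb R$, define

$$
U_k(\sigma)=\max_{(q,v)\in\sigma}\{\Gamma_k(q)-v\}^+,\qquad
W_k(\sigma)=1\wedge\sum_{(q,v)\in\sigma}e^{\Gamma_k(q)-v},
$$

and $U(\sigma)=\sup_kU_k(\sigma)$. All three are zero for the empty list. The following lemma adapts the stationarity argument for waiting times in a queue, as in Kingman (1962).

**Lemma 8.** *If $\Pr\{U(\sigma)>0\}\le1/2$, then $\mathbb EU_k(\sigma)\le k\beta$ for every $k$.*

*Proof.* Each walk $G_n(q)$ tends to $-\infty$, so $U=U(\sigma)$ is almost surely finite and attained. Let $U'$ be the same function of $X_{k+1},X_{k+2},\dots$. Then $U'$ has the law of $U$ and is independent of $X_1,\dots,X_k$. Also

$$
|U-U'|\le\sum_{(q,v)\in\sigma}\sum_{i\le k}|Y_q(X_i)|.
$$

Since $\mathbb E(U\wedge c-U'\wedge c)=0$ for all $c>0$, dominated convergence gives $\mathbb E(U-U')=0$.

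On $\{U'=0\}$ we have $U-U'\ge U_k(\sigma)$. On $\{U'>0\}$ we have $U-U'\ge G_k(q)$, where $(q,v)$ is the first pair attaining $U'$. That pair is independent of $X_1,\dots,X_k$. Therefore

$$
0\ge\Pr(U'=0)\,\mathbb EU_k(\sigma)-\Pr(U'>0)\,k\beta,
$$

and the claim follows. ∎

The next lemma is the main step. Its exhaustion argument is in the spirit of Nikishin (1970).

**Lemma 9.** *There are $\eta>0$ and a nonnegative $w\in L^1(\mu)$ such that*

$$
\sup_{q\in A}\int e^{-\eta(Y_q+w)}\,\mathrm d\mu<\infty.
$$

*Proof. Step 1: a consequence of consistency.* We claim that there is $m\ge1$ such that $\mathbb EW_m(\sigma)\le4^{-m}$ implies $\Pr\{U(\sigma)>0\}\le1/2$.

Otherwise, for every $m$ there is a list $\sigma_m$ with $\mathbb EW_m(\sigma_m)\le4^{-m}$ and $\Pr\{U(\sigma_m)>0\}>1/2$. As $\Gamma_m\ge0$, we have $\sum_{\sigma_m}e^{-v}\le4^{-m}$, and each $v$ is positive. Give weight $1$ to the density $1$. For every pair $(q,v)$ in every list, give weight $e^{-t_qv}\le e^{-v}$ to $q$. The total weight is finite, so normalization yields a prior with an atom at $1$.

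After $n$ observations, the unnormalized weights are $1$ and $\exp[t_q\{G_n(q)-v\}]$. By Markov's inequality and the Borel–Cantelli lemma, almost surely $W_m(\sigma_m)\le2^{-m}$ for all large $m$. For such $m$ and for $n\le m$, all the exponents belonging to $\sigma_m$ are negative. Since $t_q\ge1$, that list contributes at most $2^{-m}$. Thus the posterior is proper.

With probability at least $1/2$, however, $U(\sigma_m)>0$ for infinitely many $m$. For each sufficiently large such $m$, a weight belonging to $\sigma_m$ exceeds $1$ at some time $n>m$. At that time $\pi^{(n)}(A)>1/2$. This contradicts (3) and proves the claim.

Fix this $m$ and put $\tau=4^{-m}/2$. By Lemma 8,

$$
\mathbb EW_m(\sigma)\le2\tau\quad\Longrightarrow\quad\mathbb EU_k(\sigma)\le k\beta\ \text{ for all }k. \tag{9}
$$

*Step 2: a single pair.* Given $q\in A$, choose $v$ by continuity so that $\mathbb E(1\wedge e^{\Gamma_m(q)-v})=\tau$. With $b=\ln(2/\tau)$, this implies $\Pr\{\Gamma_m(q)>v-b\}\ge\tau/2$. Suppose $v>2b$. Restarting the walk when it first exceeds $v-b$ gives

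$$
\Pr\{\Gamma_{2m}(q)>2(v-b)\}\ge\tau^2/4.
$$

Applying (9) to the list containing only $(q,v)$, we get $(v-2b)\tau^2/4\le2m\beta$. So in every case $v\le v_0:=2b+8m\beta/\tau^2$. Using (9) again, for all $q\in A$ and all $v\ge v_0$,

$$
\mathbb E(1\wedge e^{\Gamma_m(q)-v})\le\tau,\qquad\mathbb E\{\Gamma_m(q)-v\}^+\le m\beta. \tag{10}
$$

*Step 3: exhaustion.* Let $\lambda=m\beta/\tau$ and $J(\sigma)=\mathbb EU_m(\sigma)-\lambda\mathbb EW_m(\sigma)$. We build a new sequence of lists, starting from the empty list $\sigma^0$.

Let $\gamma_i$ be the supremum of the changes in $J$ obtained by appending to $\sigma^i$ one pair $(q,v)$ with $v\ge v_0$. Letting $v\to\infty$ shows that $\gamma_i\ge0$, and (10) gives $\gamma_i\le m\beta$. If $\gamma_i=0$, put $\sigma^{i+1}=\sigma^i$. Otherwise, append a pair that increases $J$ by at least $\gamma_i/2$.

By induction, $J(\sigma^i)\ge0$ and $\mathbb EW_m(\sigma^i)\le\tau$ for every $i$. Indeed, if these hold for $i$, then (10) gives $\mathbb EW_m(\sigma^{i+1})\le2\tau$. So (9) and $J(\sigma^{i+1})\ge0$ yield

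$$
\lambda\,\mathbb EW_m(\sigma^{i+1})\le\mathbb EU_m(\sigma^{i+1})\le m\beta=\lambda\tau.
$$

In particular $J(\sigma^i)\le m\beta$, so $\gamma_i\to0$. The variables $Z_i=U_m(\sigma^i)$ increase to a function $Z$ of $X_1,\dots,X_m$ with $\mathbb EZ\le m\beta$.

Appending $(q,v)$ to $\sigma^i$ increases $U_m$ by $\{\Gamma_m(q)-v-Z_i\}^+$. It increases $W_m$ by at most $1\wedge e^{\Gamma_m(q)-v-Z_i}$, because $W_m(\sigma^i)$ already equals $1$ wherever $Z_i>0$. For $v\ge v_0$, the resulting change in $J$ is at most $\gamma_i$. Let $i\to\infty$ and write $T=\Gamma_m(q)-Z$. Dominated convergence gives

$$
\mathbb E(T-v)^+\le\lambda\,\mathbb E(1\wedge e^{T-v})\qquad(q\in A,\ v\ge v_0). \tag{11}
$$

*Step 4: exponential tails.* The function

$$
F(v)=\mathbb E(T-v)^++\mathbb E(1\wedge e^{T-v})
$$

has derivative $-\mathbb E(1\wedge e^{T-v})$. Thus (11) gives $F\le-(\lambda+1)F'$ on $[v_0,\infty)$, while (10) gives $F(v_0)\le m\beta+1$. It follows that

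$$
\Pr(T>v)\le F(v)\le(m\beta+1)e^{-(v-v_0)/(\lambda+1)}\qquad(v\ge v_0).
$$

With $\eta=1/(2\lambda+2)$, the expectation $\mathbb Ee^{\eta T}$ is therefore bounded uniformly in $q\in A$. Finally, $T\ge-Y_q(X_1)-Z$. Jensen's inequality conditional on $X_1$ proves the lemma with $w(x)=\mathbb E(Z\mid X_1=x)$. ∎

*Proof of Proposition 1.* Clearly (i) implies (ii).

Assume (ii). Take $\eta$ and $w$ from Lemma 9, and let $\mathrm d\nu=c\,e^{-\eta w}\mathrm d\mu$ be a probability measure. Then $D(\mu,\nu)=\eta\int w\,\mathrm d\mu-\ln c$ is finite, and so is $K=\sup_{q\in A}\int e^{-\eta Y_q}\mathrm d\nu$. Let $q\in\mathcal F$ have $R=\|q-1\|>1$. Dividing (8) by $t_{q^*}$ and applying (4), we obtain

$$
\eta\beta(R-1)<-\eta\int Y_{q^*}\,\mathrm dQ\le D(Q,\nu)+\ln K.
$$

Since $\|q\|\le R+\|1\|$, this proves (iii).

Assume (iii), and put $\rho=\mathrm d\mu/\mathrm d\nu$, so that $\ln\rho\in L^1(\mu)$. For $p\in\mathcal F$,

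$$
D(P,\nu)=\int p\ln p\,\mathrm d\mu+\int p\ln\rho\,\mathrm d\mu. \tag{12}
$$

Hence $\mathcal F\subset\mathcal E_\nu$, and uniform convergence in $\mathcal F$ implies $d_\nu$-convergence. By Proposition 4, proved independently below, it suffices to show that $d_\nu$-convergence in $\mathcal F$ implies norm convergence. This also makes the norm balls measurable, since $d_\nu$ is separable and its balls are Borel.

For a bounded function $h$ with $a=\int|h|\,\mathrm d\mu$, put

$$
N(h)=a+\sqrt a+\int|h|\ln(1+|h|\rho)\,\mathrm d\mu.
$$

This is increasing in $|h|$. If $h\in V$ is positive and bounded away from zero, apply (5) to $h/a$. As $-a\ln a\le\sqrt a$, we get $\|h\|\le CN(h)$.

For general $h\in V$, the Weierstrass theorem gives a polynomial $h_k$ in $h$ such that $|h|+1/k\le h_k\le|h|+2/k$. Write

$$
h=\frac{h_k+h}2-\frac{h_k-h}2. \tag{13}
$$

Both fractions belong to $V$ and lie between $1/(2k)$ and $|h|+1/k$. Letting $k\to\infty$ gives $\|h\|\le2CN(h)$.

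Now suppose $d_\nu(P_j,P_0)\to0$, and put $z_j=|u_{P_j}-u_{P_0}|$ and $\varphi(t)=(1+t)\ln(1+t)$. Then

$$
z_j\ln(1+z_j)\le\varphi(u_{P_j})+\varphi(u_{P_0}).
$$

The right side converges in $L^1(\nu)$ by Scheffé's lemma, because $S(P_j)\to S(P_0)$ by (14) below. So $\int z_j\ln(1+z_j)\,\mathrm d\nu\to0$. Thus $N(p_j-p_0)\to0$, and (i) holds with the loss (7). ∎

*Proof of Proposition 2.* Apply (5) and (12) to the translates of $p$ and average. The last term of (12) averages to $D(\mu,\nu)$, which gives (6). Conversely, (6) is (5) with $\nu=\mu$.

Let $\phi$ be a smooth, compactly supported density on $\mathbb R^d$. For small $t>0$, regard $p_t(x)=\{1+t^{-d}\phi(x/t)\}/2$ as a density on the torus. Then $\int p_t\ln p_t\,\mathrm d\mu=O(\ln(1/t))$.

For some $c>0$, we have $p_t\ge ct^{-d}$ on a set of measure $ct^d$. Hence its norms in $L^r$ and $L(\log L)^\alpha$ are at least of order $t^{-d(1-1/r)}$ and $\ln^\alpha(1/t)$, respectively. For small enough $c$, also $|\hat p_t(k)|\ge1/4$ when $|k|\le c/t$. So its $H^s$ norm is at least of order $t^{-s-d/2}$. This proves the negative assertions.

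The $L^1$ norm equals $1$ on $\mathcal F$. For $\alpha\le1$, the Luxemburg norm of $p$ is at most

$$
\int p\ln(e+p)\,\mathrm d\mu\le e+\int p\ln p\,\mathrm d\mu.
$$

Finally, let $g$ be a real function in the unit ball of $H^{d/2}$. The Hausdorff–Young and Hölder inequalities give, for integers $j\ge3$,

$$
\|g\|_{L^j}\le\Big\{\sum_k(1+|k|^2)^{-dj/(2j-4)}\Big\}^{1/2-1/j}\le C_d\sqrt j.
$$

Summing the exponential series bounds $\int e^g\,\mathrm d\mu$ uniformly in $g$. Inequality (4) and duality now give (6) for $s=-d/2$, and hence for smaller $s$. ∎

*Proof of Proposition 3.* Suppose that (3) holds in probability for all the pairs $(p_0,\pi)$ in question. A walk with bounded steps and nonpositive mean does not tend to $+\infty$ in probability, so Lemma 7(a) still holds. The proof of Lemma 7(b) uses a deterministic subsequence, so it also applies. Thus $\beta>0$ and (8) holds.

Since (6) fails, there is $q\in\mathcal F$ such that $R=\|q-1\|$ satisfies

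$$
(R-1)\beta>2+\int q\ln q\,\mathrm d\mu.
$$

Choose $k$ so that $q$ is constant on each interval $[j/k,(j+1)/k)$, and extend $q$ with period one. For $N=n^4$ and $\xi=(\xi_0,\dots,\xi_{N-1})\in\{0,\dots,k-1\}^N$, put

$$
q_\xi(x)=q\big(Nx+\xi_{\lfloor Nx\rfloor}/k\big),\qquad\psi_\xi=-l_{q_\xi^*}-\ln q_\xi.
$$

Each $q_\xi$ has the same law as $q$ under $\mu$. Hence $|\psi_\xi|\le K$ for a constant $K$ free of $n$ and $\xi$, and (8) gives $\int\psi_\xi\,\mathrm dQ_\xi>2$.

Write $\operatorname{Av}$ for the average over $\xi$, and let

$$
B_n=\operatorname{Av}\Big[\mathbf 1\Big\{\sum_{i\le n}\psi_\xi(X_i)<n\Big\}\prod_{i\le n}q_\xi(X_i)\Big].
$$

Hoeffding's inequality under $Q_\xi$ gives $\mathbb EB_n\le e^{-n/(2K^2)}$. Outside an event of probability at most $n^{-2}$, the integers $\lfloor NX_i\rfloor$, $i\le n$, are distinct, and then $\operatorname{Av}\prod_{i\le n}q_\xi(X_i)=1$. So, almost surely, for all large $n$,

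$$
\operatorname{Av}\exp\Big\{-\sum_{i\le n}l_{q_\xi^*}(X_i)\Big\}\ge e^n(1-B_n)\ge e^n/2.
$$

Give weight $1$ to the density $1$. For each $n$, spread weight $n^{-2}$ over the densities $q_\xi^*$, uniformly in $\xi$, and normalize. The loss is bounded on these densities, so the posterior is proper. The last display gives $\pi^{(n)}(A)\to1$ almost surely, a contradiction. ∎

The positive results rest on the argument of Schwartz (1965), in the form of the next lemma. Its first hypothesis is a version of the central condition of van Erven et al. (2015).

**Lemma 10.** *Let $Y(P,x)$ be a jointly measurable loss, $P_0$-integrable in $x$, on a metric model with measurable balls. Suppose that*

*(a) $\int e^{-Y(P,\cdot)}\mathrm dP_0\le1$ for all $P$, and its supremum outside each ball about $P_0$ is less than $1$;*

*(b) $\limsup_{P\to P_0}\int Y(P,\cdot)\,\mathrm dP_0\le0$.*

*Then the posterior under $Y$ is proper. If the prior charges every ball about $P_0$, the posterior mass outside each such ball decays exponentially, $P_0$-a.s.*

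*Proof.* Put $I_n(B)=\int_B\exp\{-\sum_{i\le n}Y(P,X_i)\}\,\pi(\mathrm dP)$. Its expectation under $P_0$ is at most one, so the posterior is proper. If $B$ is the complement of a ball, the expectation is at most $e^{-2cn}$ for some $c>0$. Hence, almost surely, $I_n(B)\le e^{-cn}$ for all large $n$.

By (b), there is a ball $B'$ on which $\int Y(P,\cdot)\,\mathrm dP_0<c/2$. The strong law, Fubini's theorem and Fatou's lemma give $e^{cn/2}I_n(B')\to\infty$ almost surely. The ratio $I_n(B)/I_n(B')$ bounds the posterior mass of $B$. ∎

*Proof of Proposition 4.* Write $u,g,S$ for $u_P,g_P,S(P)$, and use the subscript $0$ for $P_0$. The function $\chi(t)=(1+t)\ln(1+t)-t\ln t$ is continuous, increasing and concave, with $\chi(0)=0$. Subadditivity and Jensen's inequality give

$$
\big|(S-S_0)-\{D(P,\nu)-D(P_0,\nu)\}\big|\le\chi\Big(\int|u-u_0|\,\mathrm d\nu\Big). \tag{14}
$$

So $d_\nu$-convergence is equivalent to $L^1$ convergence together with $S\to S_0$. The function $g$ is $P_0$-integrable, since $\int u_0\ln(1+u)\,\mathrm d\nu\le S_0+S$.

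Put

$$
s=1-\frac1S,\qquad\kappa=\ln\frac S{S_0}+\frac{S_0}S-1\ge0,\qquad Y(P,x)=\kappa-s\{g(x)-g_0(x)\}.
$$

Then

$$
l_\nu(P,x)-l_\nu(P_0,x)=Y(P,x)+\Big(\frac1S-\frac1{S_0}\Big)\{g_0(x)-S_0\}.
$$

Here $|1/S-1/S_0|\le1$, and $g_0-S_0$ has mean zero under $P_0$. Almost surely, the sum of the last term over the sample is bounded in $P$ for each $n$, and is $o(n)$ uniformly in $P$. It is therefore enough to check Lemma 10 for $Y$.

Let $\bar u=(1+u)/2$ and $z=\bar u/\bar u_0$. By Jensen's inequality and $ab\le\{(a+b)/2\}^2$,

$$
\int e^{s(g-g_0)}\mathrm dP_0\le\int z^su_0\,\mathrm d\nu\int z^s\,\mathrm d\nu\le\Big(\int\bar u^{\,s}\,\bar u_0^{\,1-s}\,\mathrm d\nu\Big)^2.
$$

For $a,b>0$ we have

$$
a^sb^{1-s}\le sa+(1-s)b-\{s\wedge(1-s)\}(\sqrt a-\sqrt b)^2.
$$

When $s\le1/2$, this is the weighted arithmetic–geometric mean inequality for $\sqrt{ab}$ and $b$; the other case is symmetric. Also $\int(\sqrt{\bar u}-\sqrt{\bar u_0})^2\mathrm d\nu\ge\frac1{16}(\int|u-u_0|\,\mathrm d\nu)^2$ by the Cauchy–Schwarz inequality. Thus

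$$
\int e^{-Y(P,\cdot)}\mathrm dP_0\le e^{-\kappa}\Big\{1-\frac{s\wedge(1-s)}{16}\Big(\int|u-u_0|\,\mathrm d\nu\Big)^2\Big\}^2\le1.
$$

If the left side tends to $1$ along a sequence, then $\kappa\to0$. Hence $S\to S_0$ and $s\to1-1/S_0\in(0,1)$, and consequently $u\to u_0$ in $L^1(\nu)$. This proves (a).

For (b), note that

$$
\int Y(P,\cdot)\,\mathrm dP_0=\kappa+s\Big\{S_0-\int(1+u_0)\ln(1+u)\,\mathrm d\nu\Big\}.
$$

As $d_\nu(P,P_0)\to0$, we have $\kappa\to0$. By Fatou's lemma, the last integral has lower limit at least $S_0$. ∎

*Proof of Proposition 5.* Let $p\in\mathcal F$ and $h$ be smooth, with $\int h\,\mathrm d\mu=0$. By Lemma 7(a), the function $t\mapsto\int f(p+th)\,p\,\mathrm d\mu$ has a local minimum at zero. Hence $pf'(p)$ is constant on the torus. Every smooth density takes the value $1$, and every positive number is a value of some smooth member of $\mathcal F$. So $tf'(t)=f'(1)=:-M$ for all $t>0$. Lemma 7(a) and Jensen's inequality force $M>0$.

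If $q\in\mathcal F$ has $R=\|q-1\|>1$, then $q^*\ge1-1/R$. Lemma 7(b) gives

$$
\beta\le-M\int\ln q^*\,\mathrm d\mu\le-M\ln(1-1/R).
$$

Thus the norm is bounded on $\mathcal F$ by some $C$. By (13), $\|h\|\le C\int h_k\,\mathrm d\mu$ for every $h\in V$, and the right side tends to $C\int|h|\,\mathrm d\mu$. ∎

*Proof of Proposition 6.* Put $z=(1+u_0)/(1+u)$ and $\Delta=4\{l(P,\cdot)-l(P_0,\cdot)\}$. Direct calculation gives

$$
b:=\int\Delta\,\mathrm dP_0=\int(z-1-\ln z)\,\mathrm d\nu.
$$

The function $\Delta$ differs by a constant from $(z-1)/(1+u_0)$, which lies in $[-1,1]$. So $|\Delta-b|\le2$. Since $1\vee z\le1+u_0$ and $z-1-\ln z=\int_1^z(t-1)t^{-1}\mathrm dt$,

$$
\operatorname{Var}_{P_0}\Delta\le\int\frac{(z-1)^2}{1\vee z}\,\mathrm d\nu\le2b.
$$

The inequality $e^y\le1+y+y^2$ for $|y|\le1$ now gives

$$
\int e^{-\Delta/4}\,\mathrm dP_0\le e^{-b/4}(1+b/8)\le e^{-b/8}.
$$

If $b\to0$, then $u\to u_0$ in measure, and hence in $L^1(\nu)$ by Scheffé's lemma. The converse follows from uniform integrability, because $0\le z-1-\ln z\le u_0+u$. Lemma 10 therefore applies to $Y=\Delta/4$ with the total variation metric. ∎
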